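# The size of linear matrix inequalities for power functions associated with second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex or concave power $t^p$, $-1\le p\le2$, defines a convex constraint with respect to the second-order cone $\mathcal K^n$. We ask how large the blocks of an exact lifted semidefinite representation of this constraint must be. For every $n\ge3$ and every rational $p\in(0,2]$, $p\ne1$, the smallest block size is 3 if $p$ is one of $2,\frac12,\frac14,\frac18,\dots$, and it is 4 otherwise. For real symmetric $m\times m$ matrices, $m\ge2$, the corresponding sizes are $m+1$ and $2m$. This determines the positive exponents for which the known representations by matrix geometric means have optimal block size. For rational $p\in[-1,0)$ the size lies between the same two values. It equals the smaller one for $p=-1,-\frac12,-\frac14,\dots$, and the other negative exponents are left open.

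*Keywords:* Second-order cone; SOC-convex function; Matrix power; Semidefinite extension degree; Spectral decomposition

*Mathematics Subject Classifications:* 90C22; 90C25; 26B25; 14P10

## 1. Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ be the second-order cone (SOC). Choosing a unit vector $\omega$ with $x_2=\|x_2\|\omega$, we can write any $x\in\mathbb R^n$ as
$$x=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^i\omega\big).\tag{1}$$
A scalar function $f$ then acts by $f^{\rm soc}(x)=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}$.

Motivated by second-order-cone programs (SOCPs), Chen [6] called $f$ SOC-convex when $f^{\rm soc}$ is convex in the order of the cone. He showed that $t^2$, $1/t$ and $-t^r$, $0\le r\le1$, have this property. Its relation to matrix convexity was later established in [12]. In this article, we ask what kind of conic program is needed to impose the resulting convex constraints.

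We treat vectors and matrices together. Throughout, $(V,\mathcal K)$ is either $(\mathbb R^n,\mathcal K^n)$ with $n\ge3$, in which case we put $m=2$, or the space $\mathcal S^m$ of real symmetric matrices, $m\ge2$, with the positive semidefinite cone $\mathcal S^m_+$. The order is written $\succeq$. The exponent $p\in[-1,2]\setminus\{0,1\}$ is always rational, and
$$E_p=\begin{cases}\{(x,y):x\succeq0,\ y\preceq x^p\},&0<p<1,\\ \{(x,y):x\succeq0,\ y\succeq x^p\},&1<p\le2,\\ \{(x,y):x\succ0,\ y\succeq x^p\},&-1\le p<0.\end{cases}$$
These sets are closed and convex [4,6,12]. Following Averkov [2], the *semidefinite extension degree* $\operatorname{sxdeg}E$ is the least $d$ such that $E$ is a projection of the solution set of finitely many linear matrix inequalities (LMIs) of size at most $d$. The sets representable in an SOCP are those with $\operatorname{sxdeg}E\le2$. Irrational exponents are excluded because they do not give semialgebraic sets.

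Scalar rational powers have degree 2 [3]. More generally, every closed convex semialgebraic subset of the plane has degree at most 2 [16]. For matrices, the constructions of Sagnol [14] and Fawzi and Saunderson [9] give $\operatorname{sxdeg}E_p\le2m$; see also Helton, Nie and Semko [11]. Transferring them to $\mathcal K^n$ through a Clifford embedding gives blocks that grow with $n$. Lower bounds for other convex sets were obtained from the structure of their faces by Fawzi [8], Averkov [2] and Saunderson [15].

We prove that, for $p>0$,
$$\operatorname{sxdeg}E_p=\begin{cases}m+1,&p\in\{2,\frac12,\frac14,\frac18,\dots\},\\ 2m,&\text{otherwise.}\end{cases}$$
Thus on every $\mathcal K^n$, $n\ge3$, the constraint $y\preceq x^{1/4}$ can be written with $3\times3$ blocks, whereas $y\preceq x^{1/3}$ and $y\preceq x^{3/4}$ cannot. The two main points are the lower bound $2m$ (section 3) and the upper bound 4, independent of $n$ (section 5). The former comes from a scaling argument, which shows that smaller blocks can only double an exponent.

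In what follows, $\|\cdot\|$ is the Euclidean norm and $e$ is $(1,0)$ or the identity matrix. Standard facts about semialgebraic functions can be found in [5]. The degree does not increase under finite intersections and products, affine images and preimages, or closure of convex sets [16, Lemma 1.4 and Corollary 1.9].

## 2. Jordan product, kernels and related properties

The Jordan product is $x\circ y=(x^Ty,\ y_1x_2+x_1y_2)$ on $\mathbb R^n$ and $(xy+yx)/2$ on $\mathcal S^m$. Put
$$(x|y)=\operatorname{tr}(x\circ y),\qquad P(h)x=2h\circ(h\circ x)-h^2\circ x.$$
On $\mathbb R^n$ we have $(x|y)=2x^Ty$, and on $\mathcal S^m$ we have $P(h)x=hxh$. The following facts are standard [7].

**Property 2.1**

(a) The maps $x\mapsto h\circ x$ and $P(h)$ are self-adjoint, and $P(P(g)h)=P(g)P(h)P(g)$. If $g\succ0$, then $P(g)$ is a bijection of $\mathcal K$.

(b) For orthonormal $\sigma,\tau\in\mathbb R^{n-1}$, the correspondence
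$$(x_1,\ a\sigma+b\tau)\longleftrightarrow\begin{bmatrix}x_1+a&b\\ b&x_1-a\end{bmatrix}$$
preserves products and spectral values. Hence any two elements of $\mathbb R^n$ lie in a copy of $\mathcal S^2$, and identities in two elements can be checked with matrices.

**Definition 2.1** A *kernel* is a real function $N(x,\xi)$ on a product of two sets. Quantities depending only on $x$ are *primal*, and those depending only on $\xi$ are *dual*. A kernel has *rank at most $d$* if it is the inner product of a primal and a dual vector in $\mathbb R^d$. We denote by $\mathcal C_d$ the set of finite sums of squares of such kernels.

**Lemma 2.1**

(a) *The set $\mathcal C_d$ is closed under addition and under multiplication by nonnegative primal or dual scalars. Moreover, $\mathcal C_2\cdot\mathcal C_2\subset\mathcal C_4$.*

(b) *Membership in $\mathcal C_d$ can be checked separately on the pieces of finite partitions of the primal and dual sets.*

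(c) *If $a$ is primal, $b$ is dual, and both lie in $\mathcal K^n$, then $a^Tb\in\mathcal C_2$.*

*Proof* Part (a) holds because rank is submultiplicative. For (b), extend the factors by zero. For (c), let $\hat a,\hat b$ be unit vectors in the directions of $a_2,b_2$. Then
$$a^Tb=(a_1-\|a_2\|)b_1+\|a_2\|(b_1-\|b_2\|)+\tfrac12\|a_2\|\|b_2\|\,\|\hat a+\hat b\|^2.\qquad■$$

We use the factorization theorem of Gouveia, Parrilo and Thomas [10] in the form given in [16, Theorem 2.10 and Remark 2.12].

**Property 2.2** Let $E$ be closed and convex with $\operatorname{sxdeg}E\le d$, $d\ge1$. There are finitely many spaces of semialgebraic functions, each of dimension at most $d$, such that every affine function nonnegative on $E$ is, on $E$, a sum of squares of members of these spaces.

Suppose that a semialgebraic family of such affine functions is evaluated on a semialgebraic family of points of $E$. Choosing the coefficients semialgebraically, we see that the resulting kernel is a finite sum of squares of *semialgebraic* kernels of rank at most $d$. The converse direction of the factorization theorem takes the following form.

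**Lemma 2.2** *Let $d\ge m$. Suppose that for all $\bar x\succ0$ and $W\succeq0$ we are given a function*
$$\ell_{\bar x,W}(x,y)=\pm(W|y)+(\text{an affine function of }x)$$
*that vanishes at $(\bar x,\bar x^p)$, the sign being minus exactly when $0<p<1$. If $\ell_{\bar x,W}(x,x^p)\in\mathcal C_d$, with $x$ primal and $\xi=(\bar x,W)$ dual, then $\operatorname{sxdeg}E_p\le d$.*

*Proof* Write $\ell_\xi(x,x^p)=\sum_i(a_i(x)^Tb_i(\xi))^2$. Let $F$ consist of those $(x,y)$ with $x\succeq0$ for which there exist $y'$ and $A_i\in\mathcal S^d_+$ satisfying
$$\pm(y-y')\succeq0,\qquad \ell_\xi(x,y')=\sum_ib_i(\xi)^TA_ib_i(\xi)\quad\text{for all }\xi.$$
The equations define an affine subspace, and $\operatorname{sxdeg}\mathcal K\le m$. Thus $F$ is convex, $\operatorname{sxdeg}F\le d$, and $F\supset E_p$.

If $(x,y)\in F$ and $x\succ0$, the choice $\bar x=x$ gives $\pm(W|y-x^p)\ge0$ for all $W\succeq0$, so $(x,y)\in E_p$. Every other point of $F$ is a limit of such points along the segment to $(e,e)$. Since $E_p$ is closed, $F=E_p$. ■

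## 3. Lower bounds for the block size

The lower bounds rest on two lemmas.

**Lemma 3.1** *Let $U,U'$ be connected open neighbourhoods of two orthogonal points of the unit sphere of $\mathbb R^m$. If a nonzero analytic kernel $M(w,v)$ on $U\times U'$ vanishes whenever $w^Tv=0$, then its rank is at least $m$.*

*Proof* We may take the two points to be the first and last coordinate vectors. Choose an invertible matrix $G$ such that the first row of $G$ and the last row of $G^{-T}$ have no zero entries. Let $D=\operatorname{diag}(\varepsilon^{-1},1,\dots,1,\varepsilon)$. For small $\varepsilon$, the columns of $DG$ and $D^{-1}G^{-T}$ can be rescaled to give $w_i\in U$ and $v_i\in U'$ with $w_i^Tv_j=0$ for $i\ne j$.

Now perturb the basis $(w_1,\dots,w_m)$, keeping $v_i$ normal to all $w_j$ with $j\ne i$. The map from the basis to $(w_i,v_i)$ is open, since we can move $w_i$ and independently rotate the other vectors. The zero set of $M$ is closed and nowhere dense. Hence some perturbation has $M(w_i,v_i)\ne0$ for all $i$, and then $[M(w_i,v_j)]$ is a nonsingular diagonal matrix. ■

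We will twice use the following observation. Let $L_\varepsilon$ be a semialgebraic family of kernels of rank at most $d$, bounded at each point as $\varepsilon\downarrow0$. Then the pointwise limit exists and is semialgebraic. It has rank at most $d$, because its minors of order $d+1$ vanish.

**Lemma 3.2** *Let $0<r<1$ be rational. For $\lambda,\mu>0$ and unit vectors $w,v\in\mathbb R^m$, put*
$$N_r(\lambda,w;\mu,v)=(1-r)\mu+(r\lambda-\lambda^r\mu^{1-r})(w^Tv)^2.$$
*Suppose that $N_r$ is a finite sum of squares of semialgebraic kernels of rank at most $d$. Then $d\ge m+1$. Moreover, $d\ge2m$ unless $1/r$ is a power of 2.*

*Proof* Write $N_r=\sum L^2$, and assume $d<2m$. Since $N_r$ is homogeneous of degree one in $(\lambda,\mu)$, we may replace each $L$ by
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1/2}L(\varepsilon\lambda,w;\varepsilon\mu,v).$$
Each $L$ is then homogeneous of degree $1/2$.

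The functions $L(\cdot,\cdot\,;\mu,v)$ span a space of dimension at most $d$. By homogeneity, this space is invariant under the maps $(T_sg)(\lambda,w)=g(s\lambda,w)$, $s>0$. The homomorphism $s\mapsto T_s$ is semialgebraic and hence continuous, so $T_s=\exp(G\log s)$ for some $G$. A nonreal eigenvalue or a nontrivial Jordan block of $G$ would produce oscillating or logarithmic entries, which are not semialgebraic. Therefore the space has a basis of functions $\lambda^a\alpha(w)$. Using homogeneity again, we obtain
$$L=\sum_a\lambda^a\mu^{1/2-a}M_{L,a}(w,v),\qquad\sum_a\operatorname{rank}M_{L,a}\le d,\tag{2}$$
where the $M_{L,a}$ have semialgebraic factors. If $w^Tv=0$, then $L^2\le\mu$ for every $\lambda>0$. Hence $M_{L,a}(w,v)=0$ at such pairs for all $a\ne0$.

The finitely many factors are analytic on a dense open subset of the sphere. A generic rotation of an orthogonal pair lies in this subset. We restrict $w$ and $v$ to small connected neighbourhoods of such a pair and discard the terms that become zero. By Lemma 3.1, every remaining $M_{L,a}$ with $a\ne0$ has rank at least $m$. Since $d<2m$, each $L$ has at most one such exponent $a=a(L)$. Omitting absent terms, we get
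$$N_r=\sum_L\Big(\mu M_{L,0}^2+2\lambda^a\mu^{1-a}M_{L,0}M_{L,a}+\lambda^{2a}\mu^{1-2a}M_{L,a}^2\Big).\tag{3}$$

The coefficient of $\lambda^r$ in $N_r$ takes negative values. Hence some $L$ has $a(L)=r$ and $M_{L,0}\ne0$, and (2) gives $d\ge m+1$.

Next, let $a$ be the largest of the numbers $r,2r,4r,\dots$ that occurs as some $a(L)$. No middle term of (3) contains $\lambda^{2a}$, so the coefficient of $\lambda^{2a}$ is a nonzero sum of squares. The only positive power of $\lambda$ with such a coefficient in $N_r$ is $\lambda$ itself. Thus $2a=1$, and $1/r$ is a power of 2. ■

**Proposition 3.1** *We always have $\operatorname{sxdeg}E_p\ge m+1$. If $p>0$ and $p\notin\{2,\frac12,\frac14,\dots\}$, then $\operatorname{sxdeg}E_p\ge2m$.*

*Proof* By Property 2.1(b), the set for $\mathcal S^2$ is a linear section of the set for $\mathbb R^n$. So let $V=\mathcal S^m$. In each case we apply Property 2.2 and Lemma 3.2.

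If $0<p<1$, the affine function
$$(1-p)\mu+p\,v^Txv-\mu^{1-p}v^Tyv$$
is nonnegative on $E_p$, because $\mu^{1-p}t^p\le(1-p)\mu+pt$ for $t\ge0$. Its value at $(\lambda ww^T,\lambda^pww^T)$ is $N_p$.

If $1<p\le2$, put $r=1/p$. The function $(1-r)\mu+r\,v^Tyv-\mu^{1-r}v^Txv$ is likewise nonnegative on $E_p$. Its value at $(\lambda^rww^T,\lambda ww^T)$ is $N_r$.

If $p<0$, put $s=1+\varepsilon\sqrt\mu$. Evaluate the nonnegative function $v^T\big(y-s^pe-ps^{p-1}(x-se)\big)v$ at $x=e+\varepsilon\sqrt\lambda\,ww^T$, $y=x^p$. After division by $p(p-1)\varepsilon^2$, it tends to $N_{1/2}$ as $\varepsilon\downarrow0$. The sum of squares passes to the limit by the observation above. ■

## 4. The square, the inverse and iterated square roots

For matrices, the representations of the square and the inverse below are instances of chordal decomposition [1]. Iteration of the square root is also the device used in [6, Proposition 3.7].

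**Lemma 4.1** *Let $h$ be the difference of a primal and a dual element of $V$, and let $Q\succeq0$ be dual.*

(a) *We have $(h^2|Q)\in\mathcal C_{m+1}$.*

(b) *If $z\succ0$ is primal and the ratios of its spectral values are uniformly bounded, then $(P(h)z|Q)\in\mathcal C_{m+1}$.*

*Proof* (a) By the spectral decomposition, we may assume that $Q=(1,\sigma)$ with $\|\sigma\|=1$, or that $Q=vv^T$. The kernel is then $2\|h_2+h_1\sigma\|^2$ or $\|hv\|^2$. The coordinates of these vectors have rank at most $3$ and $m+1$, respectively.

(b) The elements $z/\operatorname{tr}z$ lie in a compact subset of $\operatorname{int}\mathcal K$. Hence $z$ is a nonnegative combination of finitely many fixed elements $g^2$ with $g\succ0$. For each of these, Property 2.1(a) gives
$$(P(h)g^2|Q)=\big((P(g)h)^2\,\big|\,P(g)^{-1}Q\big),$$
and (a) applies. ■

**Proposition 4.1** *If $p\in\{2,-1,\pm\frac12,\pm\frac14,\dots\}$, then $\operatorname{sxdeg}E_p\le m+1$. For $-1<p<0$, we have $\operatorname{sxdeg}E_p\le\max\{m+1,\operatorname{sxdeg}E_{-p}\}$.*

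*Proof* For $p=2$, apply Lemma 2.2 to $(W|y-2\bar x\circ x+\bar x^2)$, whose kernel is $((x-\bar x)^2|W)$.

For $p=-1$, use $(W|y-2\bar x^{-1}+P(\bar x^{-1})x)$. Its kernel is
$$\big(P(x-\bar x)x^{-1}\,\big|\,P(\bar x^{-1})W\big).$$
In $\mathbb R^n$ we have
$$x^{-1}=\frac{e+\lambda_1\lambda_2\,x^{-2}}{\lambda_1+\lambda_2},\qquad P(x-\bar x)x^{-2}=P(\bar x)(x^{-1}-\bar x^{-1})^2,$$
so Lemma 4.1(a) applies. In $\mathcal S^m$, it suffices to take $W=vv^T$. Write $x=LL^T$ with $L$ lower triangular. The kernel is $\|L^{-1}v-L^T\bar x^{-1}v\|^2$, and the $i$th coordinate of this vector has rank at most $i+(m-i+1)$.

The square root preserves the order and inversion reverses it [4,6]. Hence $y\preceq x^{1/2^k}$ if and only if there are $z^{(1)},\dots,z^{(k)}\succeq0$ with
$$(z^{(1)})^2\preceq x,\qquad (z^{(i+1)})^2\preceq z^{(i)}\quad(1\le i<k),\qquad y\preceq z^{(k)}.$$
For $-1<p<0$, we have $y\succeq x^p$ if and only if $0\prec z\preceq x^{-p}$ and $y\succeq z^{-1}$ for some $z$. This proves the remaining assertions. ■

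## 5. Blocks of size four for the second-order cone

In this section $V=\mathbb R^n$, and $F\ge_4G$ means $F-G\in\mathcal C_4$. Fix an integer $q\ge2$.

The primal variable is $z\succeq0$, with $\lambda_1,\lambda_2,\omega,u^{(i)}$ as in (1). The dual data include $\bar z\succ0$ and a copy of $\mathcal S^2$ containing it. All other dual elements of $V$ are taken in this copy and regarded as matrices. Let $\mu_1\le\mu_2$ be the eigenvalues of $\bar z$, let $f_1,f_2\in\mathbb R^2$ be corresponding orthonormal eigenvectors, and put $\Delta=1-\mu_1/\mu_2$. Coordinates in $\mathbb R^2$ refer to this basis.

We will decompose the kernel of Lemma 2.2 into terms
$$\Phi_{a,\delta}(Q):=\big(P(z^\delta-\bar z^\delta)z^a\,\big|\,Q\big)=(z^{a+2\delta}|Q)-2(z^{a+\delta}|\bar z^\delta\circ Q)+(z^a|P(\bar z^\delta)Q).\tag{4}$$
Each term belongs to $\mathcal C_4$ after a small correction, and the decomposition leaves enough room for all the corrections.

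We begin with scalar facts. Put
$$b(s)=\sum_{i=1}^{q-1}s^{i-1}(s-1)^2,\qquad\Sigma(s)=\sum_{i=0}^qs^i.$$
For an integer $0<k<q$ and $0\le i\le q$, define
$$g_i(\theta)=\frac{\sinh(\min\{i,k\}\theta)\,\sinh((q-\max\{i,k\})\theta)}{\sinh\theta\,\sinh q\theta},$$
extended by continuity to $\theta=0$. Identity (6) below is a classical certificate for the arithmetic–geometric mean inequality; see [13].

**Lemma 5.1**

(a) *For $0<i<q$, we have $1/q\le g_i(0)\le q$ and $0\le g_i(\theta)\le g_i(0)\,\theta/\sinh\theta$. Moreover,*
$$g_{i-1}-2g_i\cosh\theta+g_{i+1}=\begin{cases}-1,&i=k,\\0,&i\ne k.\end{cases}\tag{5}$$
*In particular,*
$$1-\frac kq-s^k+\frac kq\,s^q=\sum_{i=1}^{q-1}g_i(0)s^{i-1}(s-1)^2.\tag{6}$$

(b) *There is $\varepsilon_0>0$ such that, on the primal set $4\lambda_1\le\lambda_2$ and for dual $\mu>0$,*
$$b(\lambda_1/\mu)+b(\lambda_2/\mu)-\varepsilon_0\Sigma(\lambda_2/\mu)\in\mathcal C_2.$$

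*Proof* (a) We have $g_i(0)=\min\{i,k\}(q-\max\{i,k\})/q$. The function $\log(\sinh t/t)$ is convex and increasing on $[0,\infty)$ and vanishes at zero, so it is superadditive. Since $\min\{i,k\}+q-\max\{i,k\}\le q$, the bound on $g_i(\theta)$ follows. The addition formula gives (5), and (6) is the case $\theta=0$.

(b) Put $s=\lambda_2/\mu$ and $s'=\lambda_1/\mu$. Then $b(s')-(1-s')^2\in\mathcal C_2$, and
$$(1-s')^2-(1-s/2)=s'^2+2(s/4-s')\in\mathcal C_1.$$
It remains to consider
$$b(s)+1-\tfrac s2=\big(s^2-\tfrac52s+2\big)+\sum_{i=2}^{q-1}s^{i-1}(s-1)^2.$$
The quadratic is positive definite. The other summands, together with $1,s,s^2$, form a basis of the polynomials of degree at most $q$. After subtracting a small multiple of $\Sigma$, we therefore still have a positive definite quadratic plus a positive combination of those summands. ■

Next we handle the direction $\omega$. For $v,w\in\mathbb R^2$, put
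$$[v,w]=\tfrac12\big(u^{(2)}\,\big|\,vw^T+wv^T\big),\qquad[v]=[v,v].$$
This is a positive semidefinite bilinear form of trace one. For a unit vector $v$, write $vv^T=\frac12(1,\sigma_v)$ and $h_v=\frac12(\omega+\sigma_v)$. Computing $(u^{(2)}|vv^T\circ ww^T)$ in two ways gives
$$h_v^Th_w=(v^Tw)[v,w]$$
for unit $v,w$. In particular, $[v]=\|h_v\|^2\in\mathcal C_2$ when $v$ is dual. If $v\perp w$, then $vw^T+wv^T=(0,\tau)$ for a unit vector $\tau\perp\sigma_v$, and $[v,w]=h_v^T\tau$. Consequently,
$$[\gamma_1v+\gamma_2w]+\gamma_2^2[v]=\|\gamma_1h_v+\gamma_2\tau\|^2\qquad\text{if }v^Tw=0,\tag{7}$$
$$[\gamma_1v+\gamma_2w]+\gamma_2^2\tan^2\chi\,[w]=\Big\|\gamma_1h_v+\frac{\gamma_2h_w}{\cos\chi}\Big\|^2\qquad\text{if }v^Tw=\cos\chi\ne0.\tag{8}$$

Suppose that $v,w$ are dual unit vectors, and that $\gamma_1,\gamma_2$ are affine functions, with dual coefficients, of one primal scalar $t$. Then both right-hand sides belong to $\mathcal C_4$, because each coordinate is a dual combination of $1,t,\omega_i,t\omega_i$.

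**Lemma 5.2** *For such $v,w,\gamma_1,\gamma_2$ and every fixed $\varepsilon\in(0,1)$,*
$$[\gamma_1v+\gamma_2w]+\varepsilon\gamma_2^2[w]\in\mathcal C_4.$$

*Proof* Write $v^Tw=\cos\chi$. If $\tan^2\chi\le\varepsilon$, use (8). Otherwise,
$$[v]+[w]\ge1-|\cos\chi|\ge c:=1-(1+\varepsilon)^{-1/2}.$$

We freeze the coefficients, in the spirit of [16, Proposition 3.5]. Partition the sphere of $\omega$ into finitely many sets of diameter at most $\eta$, where $\eta$ is small in terms of $\varepsilon$. Fix one of the sets and a point $\omega_0$ in it, and mark values at $\omega_0$ by the subscript 0. If $F=\alpha+\beta^T\omega$ with $\alpha,\beta$ dual and $\|\beta\|\le1$, Lemma 2.1(c) gives
$$\eta\pm(F-F_0)\in\mathcal C_2.\tag{9}$$
We divide the dual set into three parts.

(1) Suppose $[v]_0\le\frac\varepsilon2[w]_0$. Then $\varepsilon[w]_0-[v]_0\ge\varepsilon c/4$, so $\varepsilon[w]-[v]\in\mathcal C_2$ by (9). Applying (7) in the basis $v,v^\perp$ gives
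$$[\gamma_1v+\gamma_2w]\ \ge_4\ -\gamma_2^2\sin^2\chi\,[v]\ \ge_4\ -\gamma_2^2[v]\ \ge_4\ -\varepsilon\gamma_2^2[w].$$

(2) Suppose $[w]_0\le\frac\varepsilon2[v]_0$. Put $\gamma_1'=\gamma_1/\sqrt{1+\varepsilon}$ and $\gamma_2'=\gamma_2\sqrt{1+\varepsilon}$. The kernel equals $[\gamma_1'v+\gamma_2'w]+\varepsilon\gamma_1'^2[v]$, so case (1) applies with $v$ and $w$ exchanged.

(3) Otherwise, $[v]_0$ and $[w]_0$ are both at least $\varepsilon c/4$. The kernel is $\gamma^TG\gamma$, where
$$G=\begin{bmatrix}[v]&[v,w]\\ [v,w]&(1+\varepsilon)[w]\end{bmatrix}.$$
Since $\det G_0\ge\varepsilon(\varepsilon c/4)^2$ and $\operatorname{tr}G_0\le3$, we have $G_0\succeq2\eta I$ for small $\eta$. With $H=G-G_0$,
$$\begin{aligned}\gamma^TG\gamma={}&\gamma^T(G_0-2\eta I)\gamma+(\eta+H_{11})\gamma_1^2+(\eta+H_{22})\gamma_2^2\\&+\tfrac12(\eta+H_{12})(\gamma_1+\gamma_2)^2+\tfrac12(\eta-H_{12})(\gamma_1-\gamma_2)^2.\end{aligned}$$
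By (9), every term lies in $\mathcal C_2$ or $\mathcal C_2\cdot\mathcal C_2$. ■

The corrections are built from the kernels
$$R_i:=\big(b^{\rm soc}(z/\mu_i)\,\big|\,f_if_i^T\big)=[f_i]\,b(\lambda_2/\mu_i)+[f_{3-i}]\,b(\lambda_1/\mu_i)\in\mathcal C_4,\qquad i=1,2.$$

**Lemma 5.3** *Let $a\ge0$ and $\delta\ge1$ be integers with $a+\delta\le q$, and fix $\kappa>0$. For dual $Q\succeq0$,*
$$\Phi_{a,\delta}(Q)+\kappa\Delta^2\sum_{i=1}^2Q_{ii}\,\mu_i^{a+2\delta}R_i\in\mathcal C_4.\tag{10}$$

*Proof* Lemma 4.1 covers the case $a=0$ and the primal set $\lambda_2<4\lambda_1$. So assume $a\ge1$ and $4\lambda_1\le\lambda_2$. By linearity, we may take $Q=vv^T$ with $\|v\|=1$.

We have $z^a=\lambda_1^ae+(\lambda_2^a-\lambda_1^a)u^{(2)}$. A matrix computation gives $P(z^\delta-\bar z^\delta)u^{(2)}=P(\lambda_2^\delta e-\bar z^\delta)u^{(2)}$. Hence
$$\Phi_{a,\delta}(Q)=\lambda_1^a\big((z^\delta-\bar z^\delta)^2\,\big|\,Q\big)+(\lambda_2^a-\lambda_1^a)[\gamma],\qquad\gamma=(\lambda_2^\delta I-\bar z^\delta)v.$$
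The first term lies in $\mathcal C_3$. The second is $\lambda_2^a[\gamma]$ times a primal factor in $[0,1]$. Since the correction in (10) lies in $\mathcal C_4$, it suffices to prove (10) with $\lambda_2^a[\gamma]$ in place of $\Phi_{a,\delta}(Q)$.

Recall that $[f_1]+[f_2]=1$. By (9), after finite partitions we may assume that
$$2[f_{3-j}]-[f_j]\in\mathcal C_2\tag{11}$$
for a fixed $j\in\{1,2\}$. Lemma 5.1(b) then gives, for both $i$,
$$R_i\ \ge_4\ \tfrac12[f_j]\big(b(\lambda_1/\mu_i)+b(\lambda_2/\mu_i)\big)\ \ge_4\ \tfrac{\varepsilon_0}2[f_j]\,\Sigma(\lambda_2/\mu_i).\tag{12}$$
We also have
$$\gamma=(\lambda_2^\delta-\mu_{3-j}^\delta)v+(\mu_{3-j}^\delta-\mu_j^\delta)v_jf_j.\tag{13}$$
Let $\rho\in(0,\frac12]$ be a constant, to be chosen in the second case below.

*Case 1: $|v_i|\mu_i^\delta\ge\rho|v_j|\mu_2^\delta$ for some $i$.* Apply Lemma 5.2 to (13), and use $\mu_2^\delta-\mu_1^\delta\le\delta\Delta\mu_2^\delta$. This gives
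$$\lambda_2^a[\gamma]\ \ge_4\ -\varepsilon\delta^2\Delta^2\mu_2^{2\delta}v_j^2\lambda_2^a[f_j].$$
By (12), the correction in (10) is $\ge_4\frac12\kappa\varepsilon_0\Delta^2\mu_i^{2\delta}v_i^2\lambda_2^a[f_j]$. It suffices to choose $\varepsilon\le\kappa\varepsilon_0\rho^2/(2\delta^2)$.

*Case 2: Case 1 fails.* Then $j=1$, $|v_2|<\rho|v_1|$ and $\mu_1^\delta<\rho\mu_2^\delta$. Put
$$s=\lambda_2/\mu_2,\qquad\nu=v_2/v_1,\qquad D=1-(\mu_1/\mu_2)^\delta,$$
and divide the kernel by $v_1^2\mu_2^{a+2\delta}$. By (13), the main term becomes $s^a[\gamma_D]$, where
$$\gamma_\beta:=(s^\delta-1)(f_1+\nu f_2)+\beta f_1.$$
Condition (11) says that $[f_2]-\frac13\in\mathcal C_2$, so $R_2\ge_4b(s)/3$. Also $\Delta\ge D/\delta\ge1/(2\delta)$. Together with (12), this shows that the divided correction is
$$\ge_4\ \kappa'\nu^2\big([f_1]\Sigma(s)+b(s)\big),$$
where $\kappa'>0$ does not depend on $\rho$.

Choose $L\ge1$ with $2L^{-a}\le\kappa'$, and put $C=L^\delta$. Identity (6), with $(a,a+\delta,Ls)$ in place of $(k,q,s)$, yields
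$$2Cs^{a+\delta}-2s^a+\kappa'\in\mathcal C_2.\tag{14}$$
Now choose $\rho$ with $C\rho\le\min\{\frac14,\kappa'\}$, and take $\beta=D-C\nu^2\in[0,1]$. By (8), $[\gamma_\beta]\ge_4-\nu^2\beta^2[f_1]$. Expanding $[\gamma_D]-[\gamma_\beta]$, we obtain
$$[\gamma_D]\ \ge_4\ \nu^2\Big\{\big(2Cs^\delta-2C(1-D)-C^2\nu^2-\beta^2\big)[f_1]+2C\nu(s^\delta-1)[f_1,f_2]\Big\}.$$
The dual number $2C(1-D)+C^2\nu^2+\beta^2$ is at most 2. Thus it remains to show that
$$(2Cs^{a+\delta}-2s^a)[f_1]+2C\nu\sum_{l=a}^{a+\delta-1}s^l(s-1)[f_1,f_2]+\kappa'\big([f_1]\Sigma(s)+b(s)\big)\in\mathcal C_4.\tag{15}$$
For $a\le l\le a+\delta-1$, we have $1\le l\le q-1$ and
$$s^{l+1}[f_1]\pm2s^l(s-1)[f_1,f_2]+s^{l-1}(s-1)^2=s^{l-1}\|sh_{f_1}\pm(s-1)\tau\|^2\in\mathcal C_4.$$
Subtract from (15) the product of (14) and $[f_1]$, and also $C|\nu|$ times each of these kernels, taken with the sign of $\nu$. Since $C|\nu|\le\kappa'$, what remains is a combination of the kernels $s^l[f_1]$ and $s^{l-1}(s-1)^2$ with nonnegative dual coefficients. This proves (15). ■

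**Proposition 5.1** *For $V=\mathbb R^n$ and $p\in(0,1)\cup(1,2)$, we have $\operatorname{sxdeg}E_p\le4$.*

*Proof* Write $p=k/q$ or $p=2-k/q$ with $0<k<q$, and put $z=x^{1/q}$, $\bar z=\bar x^{1/q}$. Given $W\succeq0$, choose a copy of $\mathcal S^2$ containing $\bar z$ and $W$. For $0\le i\le q$, define $Q_i$ by
$$(Q_i)_{jl}=(\mu_j\mu_l)^{(k-1-i)/2}\,g_i\big(\tfrac12|\log(\mu_j/\mu_l)|\big)\,W_{jl}.$$
Then $Q_0=Q_q=0$. For $0<i<q$, (5) shows that $Q_{i-1}-2\bar z\circ Q_i+P(\bar z)Q_{i+1}$ equals $-W$ if $i=k$, and zero otherwise. Therefore (4) gives
$$N:=\sum_{i=1}^{q-1}\Phi_{i-1,1}(Q_i)=(e|P(\bar z)Q_1)-(z^k|W)+(z^q|Q_{q-1}).\tag{16}$$

Put $\theta=\frac12\log(\mu_2/\mu_1)$, so that $\Delta=1-\exp(-2\theta)$. The ratio $(1-\theta/\sinh\theta)/\Delta^2$ is positive on $(0,\infty)$ and has limits $1/24$ and $1$ at the two ends. Hence it is at least some $c_0>0$. By Lemma 5.1(a),
$$|(Q_i)_{12}|\le\frac{\theta}{\sinh\theta}\sqrt{(Q_i)_{11}(Q_i)_{22}},$$
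and so $Q_i':=Q_i-c_0\Delta^2\operatorname{diag}Q_i\succeq0$.

Let $R=\sum_jW_{jj}\mu_j^kR_j$ and $b_i(s)=s^{i-1}(s-1)^2$. Then
$$\Phi_{i-1,1}(\operatorname{diag}Q_i)=g_i(0)\sum_jW_{jj}\mu_j^k\big(b_i^{\rm soc}(z/\mu_j)\,\big|\,f_jf_j^T\big).$$
Each summand lies in $\mathcal C_4$, and $g_i(0)\ge1/q$. Thus
$$N\ \ge_4\ \sum_{i=1}^{q-1}\Phi_{i-1,1}(Q_i')+\frac{c_0}q\Delta^2R.$$
We have $(Q_i')_{jj}\mu_j^{i+1}\le qW_{jj}\mu_j^k$. Lemma 5.3 with $\kappa=c_0/q^3$ shows that each of the $q-1$ terms of the sum is $\ge_4-c_0q^{-2}\Delta^2R$. Consequently,
$$N\ \ge_4\ c_0q^{-2}\Delta^2R.\tag{17}$$

Suppose $p=k/q$. By (16), $N$ is $-(W|x^p)$ plus an affine function of $x$, and it vanishes at $x=\bar x$. It lies in $\mathcal C_4$ by (17), so Lemma 2.2 applies.

Suppose $p=2-k/q$. Given $B\succeq0$, put $\delta=q-k$ and $W=P(\bar z^\delta)B$. In $\Phi_{k,\delta}(B)+N$, the terms in $z^k$ cancel. This kernel is therefore $(B|x^p)$ plus an affine function of $x$, and it vanishes at $x=\bar x$. Since $B_{jj}\mu_j^{k+2\delta}=W_{jj}\mu_j^k$, it lies in $\mathcal C_4$ by (17) and Lemma 5.3 with $\kappa=c_0/q^2$. Lemma 2.2 applies again. ■

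## 6. Characterization of the optimal block size

**Theorem 6.1** *Let $V=\mathbb R^n$ with $n\ge3$ and $m=2$, or let $V=\mathcal S^m$ with $m\ge2$. Let $p\in[-1,2]\setminus\{0,1\}$ be rational.*

(a) *If $p\in\{2,-1,\pm\frac12,\pm\frac14,\dots\}$, then $\operatorname{sxdeg}E_p=m+1$.*

(b) *For every other positive $p$, $\operatorname{sxdeg}E_p=2m$.*

(c) *For every other negative $p$, $m+1\le\operatorname{sxdeg}E_p\le2m$.*

*Proof* All the lower bounds are in Proposition 3.1, and the upper bound in (a) is in Proposition 4.1. For $\mathbb R^n$, the upper bound in (b) is Proposition 5.1.

For matrices, [9, Theorem 3] represents the weighted geometric mean
$$A\#_pB=A^{1/2}(A^{-1/2}BA^{-1/2})^pA^{1/2},\qquad A,B\succ0,$$
by LMIs of size at most $2m$. It gives the hypograph for rational $p\in[0,1]$ (see also [14]) and the epigraph for rational $p\in[1,2]$. Setting $A=I$, taking real parts and passing to the closure gives the upper bound in (b).

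Part (c) follows from (b) and Proposition 4.1. ■

The theorem concerns only the size of the blocks. Our construction in section 5 partitions a sphere into small sets, and we do not know whether polynomially many $4\times4$ blocks, as a function of $n$, would suffice. We have also not determined the exact degree in part (c), even for $x^{-1/3}$ on $\mathcal K^3$.

Finally, we expect that the bound 4 is not special to powers, although we have no proof of this.

**Conjecture 6.1** *If $f$ is semialgebraic and SOC-convex on an interval, then for every $n$ the closure of $\{(x,y):y\succeq f^{\rm soc}(x)\}$ has semidefinite extension degree at most 4.*
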